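# The price of blinding in covariate adjustment for generalized pairwise comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trial with equal allocation, the optimal covariate adjustment for a difference in means can be computed before the treatment labels are revealed. We show that this fails for every bounded antisymmetric comparison function that is not a difference of scores. We work under balanced complete randomization with $d$ bounded, standardized covariates. The price of blinding is the smallest asymptotic worst-case excess of $N$ times the mean squared error over the optimal calibration of Chen and Li (2026). For a coefficient computed blind, the price lies between $\kappa^2/16$ and $\kappa^2/12$, where $\kappa$ is the largest circulation of the centered comparison function around four outcomes. It equals $\kappa^2/16$ when $d=1$. For the probabilistic index and lexicographic rules with infinitely many outcome levels, we obtain three sharp constants. The price tends to $1/12$ as $d\to\infty$. It is exactly $1/4$, for every $d$, if the adjustment must be asymptotically no worse than no adjustment. If only the choice of $k$ prognostic scores is blind and calibration follows unblinding, it tends to $1/24$ as $k\to\infty$ with $k/d\to0$. On the same scale, the null variance of the Mann–Whitney statistic is $1/3$.

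## 1 Introduction

Covariate adjustment is easiest to defend when its modelling decisions are made without sight of the treatment labels. Regulatory guidance provides for a blind review of trial data (ICH, 1998), and a fit that ignores the labels leads directly to exact randomization tests (Rosenbaum, 2002). For the average treatment effect under equal allocation, this precaution is free to first order. The pooled regression slope is then asymptotically as efficient as separate slopes in the two arms, whether or not the regression model is correct (Freedman, 2008; Lin, 2013).

Many trials now report generalized pairwise comparisons, such as the probabilistic index, the net benefit and the win ratio (Buyse, 2010; Pocock et al., 2012). The classical adjustments for rank statistics also use pooled fits (Quade, 1967; Koch et al., 1998). Recent work supplies adjustments with guaranteed efficiency gains: Lou et al. (2026) for the Wilcoxon statistic, Zhang et al. (2026) for win statistics, and Chen and Li (2026) for general comparison functions in a design-based framework. All three use the labels to compute the adjustment coefficient. Chen and Li also show that the pairwise analysis of covariance is generally suboptimal, because comparisons within an arm enter its coefficient. In a different problem, Wang et al. (2026) compute a cost of withholding the labels when only some outcomes are measured.

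The failure of one pooled regression does not show that the labels are needed. A blind analyst knows that the covariates are nearly balanced between arms, which restricts the possible labelings. The analyst may also use arbitrary nonlinear methods, or may only choose prognostic scores and leave their coefficients until after unblinding. We therefore ask: *can optimal calibration for pairwise comparisons be carried out blind, and if not, how much precision must be lost?*

We answer this for balanced complete randomization, bounded antisymmetric comparison functions and bounded covariates. Blinding is asymptotically free exactly when the comparison is a difference of scores. Otherwise, one number attached to the comparison function determines the minimax price of a blind coefficient within a factor $4/3$, and determines it exactly for one covariate. For rank comparisons with enough outcome levels, we also find the limiting price for many covariates, the exact price of keeping the efficiency guarantee, and the limiting price of blind selection. The lower bounds concern the actual mean squared error and cover every blind procedure in the protocols of §2.2. We know of no earlier lower bound of this kind for pairwise estimands.

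## 2 Blind adjustment: A finite-population perspective

### 2.1 Set-up and estimand

Unit $i=1,\dots,N$ has fixed covariates $X_i\in\mathbb R^d$ and fixed potential outcomes $Y_i(1),Y_i(0)$ in an arbitrary outcome space. Its assignment is $A_i\in\{0,1\}$, and we observe $Y_i=Y_i(A_i)$. Write $\xi_i=2A_i-1$, and let $\langle f\rangle$ denote the average of $f_i$ over units. The following conditions hold throughout.

**Condition 1.** $N$ is even, and the treated units form a uniformly random subset of size $N/2$.

**Condition 2.** The comparison function $w$ takes values in $[0,1]$ and satisfies $w(y,y')+w(y',y)=1$.

**Condition 3.** $\langle X\rangle=0$, $\langle XX^\top\rangle=I_d$ and $\max_i\|X_i\|\le B$, where $d$ and $B>(d+1)^{1/2}$ do not depend on $N$.

The estimand, its unadjusted estimator and the calibrated estimator are

$$
\lambda=\frac{1}{N(N-1)}\sum_{i\ne j}w\{Y_i(1),Y_j(0)\},\qquad
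\widehat\lambda=\frac4{N^2}\sum_{A_i=1,\,A_j=0}w(Y_i,Y_j),\qquad
\widehat\lambda(c)=\widehat\lambda-\Delta^\top c,
$$

where $\Delta=2\langle\xi X\rangle$ is the difference in covariate means between the arms. Condition 2 covers the net benefit of any rule $w_0$ with values in $[0,1]$. Indeed, with $w(y,y')=\{1+w_0(y,y')-w_0(y',y)\}/2$, the net benefit is $2\lambda-1$.

Let $u=w-1/2$, so that $u(y,y')=-u(y',y)$. The optimal coefficient in Theorem 1 of Chen and Li (2026) becomes

$$
c^*=\langle Xg\rangle,\qquad g_i=\frac1{2N}\sum_{j=1}^N\big[u\{Y_i(1),Y_j(0)\}+u\{Y_i(0),Y_j(1)\}\big].\tag{1}
$$

Note that $\langle g\rangle=0$ and $\|c^*\|\le1/2$.

### 2.2 Three blind protocols

For an estimator $\widehat\theta$, define the risk and the worst-case excess risk by

$$
M(\widehat\theta)=N\,\mathbb E(\widehat\theta-\lambda)^2,\qquad
\mathcal E(\widehat\theta)=\limsup_{N\to\infty}\ \sup\big[M(\widehat\theta)-M\{\widehat\lambda(c^*)\}\big].
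$$

The supremum is over all populations of size $N$ satisfying Condition 3. A statistic is *blind* if it depends only on $(X_i,Y_i)_{i\le N}$ and an independent random seed. Each price below is an infimum of $\mathcal E$.

1. **Blind coefficient.** The price $R_d$ is the infimum over estimators $\widehat\lambda(\widehat c)$ with $\widehat c$ blind.

2. **Blind coefficient with the efficiency guarantee.** The price $R_d^{\rm safe}$ adds the requirement
$$\limsup_{N\to\infty}\ \sup\big[M\{\widehat\lambda(\widehat c)\}-M(\widehat\lambda)\big]\le0.$$

3. **Blind selection.** The analyst chooses a blind subspace $L\subseteq\mathbb R^d$ of dimension at most $k$, that is, at most $k$ linear scores. After unblinding, the observed comparison score
$$z_i=\frac2N\sum_{j:A_j\ne A_i}u(Y_i,Y_j)$$
is regressed on an intercept and the chosen scores within each arm. Let $\widehat c_L\in L$ be the average of the two slopes. The price $R^{\rm sel}_{d,k}$ is the infimum over the resulting estimators $\widehat\lambda(\widehat c_L)$.

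The second stage of the third protocol is the feasible estimator of Chen and Li (2026). To control moments, we set $\widehat c_L=0$ if a fit is singular or if the norm of the coefficient exceeds one, an event of vanishing probability. With $L=\mathbb R^d$, this estimator has $\mathcal E=0$ by §S1. Whenever $d\to\infty$ below, the limit in $N$ is taken first.

### 2.3 The cyclicity of a comparison function

Define the *cyclicity* of $w$ by

$$
\kappa=\sup_{y_1,\dots,y_4}\big|u(y_1,y_2)+u(y_2,y_3)+u(y_3,y_4)+u(y_4,y_1)\big|.
$$

Circulations of this kind measure inconsistency in the ranking theory of Jiang et al. (2011). For two pairs of outcomes $q=(y^+,y^-)$ and $q'=(v^+,v^-)$, put

$$
D(q,q')=u(y^+,v^+)-u(y^+,v^-)-u(y^-,v^+)+u(y^-,v^-).\tag{2}
$$

Then $D(q',q)=-D(q,q')$ and $\sup D=\kappa$.

If $\kappa=0$, fixing $y_3=y_4=y_0$ gives $u(y,y')=f(y)-f(y')$ with $f=u(\cdot,y_0)$. The converse is immediate. Thus $\kappa=0$ exactly when the comparison is a difference of scores.

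We call $w$ a *rank rule* if the outcomes are grouped into totally ordered levels and $w$ scores a win, a tie and a loss as $1$, $1/2$ and $0$. Examples are the probabilistic index and the lexicographic rule with ties split. A rank rule has $\kappa=0$ with two levels, $\kappa=1/2$ with three, and $\kappa=1$ with four or more. This is because a cycle that contains a win must contain a loss, and three wins in a cycle of length four require four levels.

## 3 The price of blinding

### 3.1 Why the pooled regression is not optimal

The least squares coefficient of $w(Y_i,Y_j)$ on $X_i-X_j$ over all pairs is

$$
\widehat c_{\rm pool}=N^{-2}\sum_{i,j}X_i\,u(Y_i,Y_j).
$$

It is blind and has the same limit as the pairwise analysis of covariance of Chen and Li (2026). For a rank rule, it regresses the pooled midranks on the covariates.

Let $q_i=(Y_i(1),Y_i(0))$. Expanding (2) gives

$$
g_i=h_i-\frac1{4N}\sum_jD(q_i,q_j),\qquad
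h_i=\frac1{4N}\sum_j\sum_{a,b\in\{0,1\}}u\{Y_i(a),Y_j(b)\}.\tag{3}
$$

The pooled fit estimates $\langle Xh\rangle$ and misses the circulation term.

**Proposition 1.** *Under Conditions 1–3, uniformly over populations in which at most $\eta N$ units have $Y_i(1)\ne Y_i(0)$,*

$$
M\{\widehat\lambda(\widehat c_{\rm pool})\}-M\{\widehat\lambda(c^*)\}\le\kappa^2\eta^3/12+o(1).
$$

Proposition 1 is proved in §S2. Table 1 indicates why a different blind fit cannot recover the missing term.

*Table 1. Two populations for the probabilistic index. Half of the units have each covariate value, and the pairs are $(Y(1),Y(0))$.*

| Population | $X=1$ | $X=-1$ | $\lambda$ | $c^*$ |
|---|---|---|---|---|
| I | $(4,2)$ | $(3,1)$ | $1$ | $0$ |
| II | $(4,2)$ | $(1,3)$ | $1/2$ | $1/4$ |

In population I, the unadjusted estimator has no error, so any adjustment is harmful. In population II, its risk tends to $1/4$, whereas $\widehat\lambda(1/4)$ has no error. The two populations have the same limiting distribution of $(X_i,Y_i)$.

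Table 1 is not yet a lower bound. The exact outcome counts typically reveal both the population and the imbalance $\Delta$. In §S4 we close this leak by making a small, unknown fraction of units unresponsive to treatment.

### 3.2 What blind data reveal about the optimal coefficient

Consider any set of $n$ units, and in this subsection let $\langle\cdot\rangle$ average over them. Write $\Lambda$ for the largest eigenvalue of $\langle XX^\top\rangle$, which is one for the full sample. A candidate labeling $s$ gives the candidate coefficient

$$
c(s)=n^{-2}\sum_{i,j}X_i\,u(Y_i,Y_j)(1-s_is_j).
$$

The true labeling nearly balances the covariates. This suggests the blind set

$$
\mathcal C=\operatorname{conv}\big\{c(s):\ s\in[-1,1]^n,\ \langle s\rangle=0,\ \langle Xs\rangle=0\big\}.
$$

For a rank rule and $l=1,\dots,k$, let slice $l$ contain the units whose midrank $n^{-1}\sum_jw(Y_i,Y_j)$ lies in $[(l-1)/k,l/k)$. Let $L_k$ be the span of the covariate sums of these $k$ slices. These are the slice directions used in sliced inverse regression (Li, 1991).

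**Proposition 2.** *Under Condition 2, the following hold for every data set.*

*(a) The diameter of $\mathcal C$ is at most $\Lambda^{1/2}\kappa/4$.*

*(b) For a rank rule, every point of $\mathcal C$ is within distance $\Lambda^{1/2}(96^{-1/2}+1/k)$ of $L_k$.*

Proposition 2 is proved in §S3. Neither bound depends on the number of covariates.

### 3.3 The best blind coefficient and the efficiency guarantee

**Theorem 1.** *Under Conditions 1–3, for every $d\ge1$,*

$$
\frac{\kappa^2}{16}\le R_d\le\frac{\kappa^2}{12},\qquad\text{and}\qquad R_1=\frac{\kappa^2}{16}.
$$

*In particular, $R_d=0$ if and only if $w-1/2$ is a difference of scores. For a rank rule with at least $2(d+1)$ levels,*

$$
\frac1{12}\Big\{1-\frac1{(d+1)^2}\Big\}\le R_d\le\frac1{12}.
$$

Theorem 1 is proved in §S5. The inefficiency that Chen and Li (2026) found in the pairwise analysis of covariance is therefore shared by every blind coefficient. Moreover, the pooled fit is nearly the best one in the worst case. With a continuous outcome, the probabilistic index and nine covariates, no blind method reduces its worst-case excess by more than one percent.

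The pooled fit can be worse than no adjustment, as it is in population I. Ruling this out raises the price.

**Theorem 2.** *Under Conditions 1–3, $\kappa^2/16\le R_d^{\rm safe}\le\kappa^2/4$ for every $d\ge1$. For a rank rule with at least four levels, $R^{\rm safe}_d=1/4$ for every $d\ge1$.*

Theorem 2 is proved in §S6. The upper bound uses the point of $\mathcal C$ nearest the origin, the same geometric device as in the maximin effects of Meinshausen and Bühlmann (2015). Unblinded calibration is both optimal and never asymptotically harmful. For these rank rules, a blind analyst who insists on the second property at least triples the minimax excess.

### 3.4 Blind selection followed by unblinded calibration

In the third protocol, the coefficients are fitted with the labels, so the only possible loss comes from choosing the wrong scores. For a difference in means, one blind score suffices. For other comparisons, no number of scores that is small relative to $d$ suffices.

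**Theorem 3.** *Suppose Conditions 1–3 hold.*

*(a) For all $d,k\ge1$, $R^{\rm sel}_{d,k}\le\kappa^2/12$. If $d\to\infty$ with $k/d\to0$, then $\liminf R^{\rm sel}_{d,k}\ge\kappa^2/27$.*

*(b) For a rank rule and all $d,k\ge1$, $R^{\rm sel}_{d,k}\le(24^{-1/2}+2/k)^2$. If the rule has infinitely many levels and $d\to\infty$ with $k/d\to0$, then $\liminf R^{\rm sel}_{d,k}\ge1/24$. For such a rule, therefore,*

$$
R^{\rm sel}_{d,k}\longrightarrow\frac1{24}\qquad\text{as }k\to\infty\text{ with }k/d\to0.
$$

Theorem 3 is proved in §S7. For these rank rules and in this limit, postponing the coefficients until after unblinding recovers exactly half of the price of a blind coefficient. Slicing the pooled ranks achieves that half.

**Remark 1.** The covariates in all our lower bounds are stratum indicators, so every function of them is affine. The bounds therefore also apply to an analyst who builds nonlinear prognostic scores from the blind data by any learning method.

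## 4 Values for common comparison functions

Table 2 collects the results. For the net benefit, each price is multiplied by four.

*Table 2. Prices of blinding for $\lambda$. An interval contains the value, or all its limit points.*

| Comparison function | $\kappa$ | $R_1$ | $R_d$, $d\to\infty$ | $R_d^{\rm safe}$ | $R^{\rm sel}_{d,k}$, $1\ll k\ll d$ |
|---|---|---|---|---|---|
| Difference of scores, including binary outcomes | $0$ | $0$ | $0$ | $0$ | $0$ |
| Rank rule, three levels | $\frac12$ | $\frac1{64}$ | $[\frac1{64},\frac1{48}]$ | $[\frac1{64},\frac1{16}]$ | $[\frac1{108},\frac1{48}]$ |
| Rank rule, infinitely many levels | $1$ | $\frac1{16}$ | $\frac1{12}$ | $\frac14$ | $\frac1{24}$ |

With untied outcomes and no treatment effect, the unadjusted rank estimator has risk $(N+1)/(3N)$. The last three entries of the final row are one quarter, three quarters and one eighth of its limit.

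## 5 Discussion

The optimal calibration of Chen and Li (2026) cannot be made blind without loss, even under equal allocation, unless the estimand reduces to a difference in means. When objectivity is a concern, the scores can be prespecified or the whole unblinded algorithm fixed in advance. Our least favorable populations have large and heterogeneous treatment effects. By Proposition 1, the pooled fit loses little when few units are affected.

Some questions remain open. We have not determined $R_d$ exactly for $d\ge2$, although for rank rules with enough levels the relative gap is at most $(d+1)^{-2}$. The rules giving the upper bounds $\kappa^2/16$ and $\kappa^2/4$ involve nonconvex optimization. They and the selection rules are computed on a small subsample to decouple them from $\Delta$. They establish sharpness and are not proposed for routine use. Unequal allocation and censored comparisons are not covered.

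## Supplementary material

Remainders in §§S1–S2 are uniform over populations satisfying Condition 3. We write $P_L$ for orthogonal projection onto $L$, and repeatedly use Bessel's inequality $\|\langle Xf\rangle\|^2\le\Lambda\langle f^2\rangle$.

### S1 Risk expansions

Let $I$ be a simple random sample of $n=\lceil N^{1/3}\rceil$ units, drawn independently of the assignment.

**Lemma S1.** *Let $\widehat c$ and $c'$ be bounded, with $\widehat c-c'=o_P(1)$. Suppose that, for a given population, $c'$ is a function of $I$ and $(A_i)_{i\in I}$. Then*

$$
M\{\widehat\lambda(\widehat c)\}=4\,\mathbb E\langle(g-X^\top\widehat c)^2\rangle+o(1)
=M\{\widehat\lambda(c^*)\}+4\,\mathbb E\|\widehat c-c^*\|^2+o(1).
$$

*Proof.* We first recover the linearization of Chen and Li (2026). With $U_{ij}=u\{Y_i(1),Y_j(0)\}$,

$$
\widehat\lambda-\tfrac12=N^{-2}\sum_{i\ne j}(1+\xi_i)(1-\xi_j)U_{ij}.
$$

The part linear in $\xi$ is $2\langle\xi g\rangle$. The covariance of $\xi_i\xi_j$ and $\xi_{i'}\xi_{j'}$ is $O(1)$, $O(N^{-1})$ or $O(N^{-2})$ when the pairs share two, one or no indices. The quadratic part therefore has variance $O(N^{-2})$. Since $\widehat\lambda$ is unbiased,

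$$
\widehat\lambda(c)-\lambda=2\langle\xi(g-X^\top c)\rangle+O_{L^2}(N^{-1}),
$$

with a remainder free of $c$.

For a fixed bounded $f$ with $\langle f\rangle=0$, we have $\mathbb E\langle\xi f\rangle^2=\langle f^2\rangle/(N-1)$. Also $\mathbb E\langle\xi f\rangle^4=O(N^{-2})$, by the tail bound of Hoeffding (1963) for sampling without replacement. By the Cauchy–Schwarz inequality, $N^{1/2}\Delta^\top(\widehat c-c')\to0$ in $L^2$. We may thus replace $\widehat c$ by $c'$.

Next, generate $\xi$ as follows. Draw a balanced assignment $\xi'$, and independently draw $(I,\xi_I)$ from its marginal law. Copy $\xi'$ outside $I$, then restore balance by flipping a uniformly chosen set of at most $n$ coordinates of the surplus sign outside $I$. The result has the correct law and differs from $\xi'$ in at most $2n=o(N^{1/2})$ places. We may therefore replace $\xi$ by $\xi'$ in the linear term.

As $\xi'$ is independent of $c'$, the first equality follows. The second follows from $\langle X(g-X^\top c^*)\rangle=0$. ∎

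We also need a law of large numbers. An average over all pairs $(i,j)$ of bounded functions of $(A_i,A_j)$ has variance $O(N^{-1})$, since terms with disjoint indices have covariance $O(N^{-1})$. Given the assignment, the corresponding average over pairs in $I$ differs from it by $O_P(n^{-1/2})$, for the same reason. On the full sample, $c(\xi)=\langle Xz\rangle$ has mean $c^*+O(N^{-1})$, and $\widehat c_{\rm pool}$ has mean $\langle Xh\rangle+O(N^{-1})$. Hence, whether the left sides are computed on all units or on $I$,

$$
c(\xi)=c^*+o_P(1),\qquad \widehat c_{\rm pool}=\langle Xh\rangle+o_P(1).\tag{4}
$$

**Lemma S2.** *(a) $\sup_L\|\widehat c_L-P_Lc^*\|=o_P(1)$. (b) When computed on $I$, $\Lambda=1+o_P(1)$ and $\operatorname{dist}(c^*,\mathcal C)=o_P(1)$.*

*Proof.* (a) Let the columns of $E$ be an orthonormal basis of $L$. The slope in arm $a$ is $E(E^\top\Sigma_aE)^{-1}E^\top b_a$, where $\Sigma_a$ is the within-arm covariance matrix of $X$ and $b_a$ is the within-arm covariance of $X$ and $z$. The vectors $b_a$ are bounded, $\Sigma_a=I_d+o_P(1)$, and $(b_1+b_0)/2=\langle Xz\rangle+o_P(1)$. Now apply (4). The truncation has vanishing probability because $\|c^*\|\le1/2$.

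(b) On $I$, the second-moment matrix of $(1,X)$ tends to the identity, and $\langle\xi\rangle$ and $\langle X\xi\rangle$ tend to zero, in probability. Take the residual of $\xi$ from its regression on $(1,X)$ and shrink it by a factor $1-o_P(1)$. This gives an $s$ that satisfies the constraints defining $\mathcal C$ and has $\max_i|s_i-\xi_i|=o_P(1)$. Then $c(s)=c(\xi)+o_P(1)$, and (4) applies. ∎

### S2 Proof of Proposition 1

Write $D_{ij}=D(q_i,q_j)$ and $r_i=N^{-1}\sum_jD_{ij}$. We use the classical count of circular triads (Kendall and Babington Smith, 1940). For any $i,j,l$,

$$
D_{ij}D_{il}+D_{jl}D_{ji}+D_{li}D_{lj}\le\kappa^2.
$$

Indeed, the left side has the form $-(xy+yz+zx)$ with $x,y,z\in[-\kappa,\kappa]$, and this multilinear function is maximized at a vertex.

The entry $D_{ij}$ vanishes unless both units are affected by treatment. Summing over ordered triples of affected units gives $\langle r^2\rangle\le\kappa^2\eta^3/3$. By (3) and Bessel's inequality,

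$$
4\|\langle Xh\rangle-c^*\|^2\le\langle r^2\rangle/4\le\kappa^2\eta^3/12.\tag{5}
$$

The result follows from (4) and Lemma S1 with the constant $c'=\langle Xh\rangle$. ∎

### S3 Proof of Proposition 2

*Part (a).* Write $(Hs)_i=n^{-1}\sum_ju(Y_i,Y_j)s_j$. Let $s$ and $t$ satisfy the constraints defining $\mathcal C$, and put

$$
\alpha=(s+t)/2,\qquad\beta=(s-t)/2,\qquad a=\langle|\alpha|\rangle,\qquad b=\langle|\beta|\rangle.
$$

Then $|\alpha_i|+|\beta_i|\le1$, so $a+b\le1$. Also

$$
c(t)-c(s)=2\langle X(\alpha\,H\beta+\beta\,H\alpha)\rangle.
$$

The positive and negative parts of $\beta$ each have average $b/2$. Hence $(H\beta)_i-(H\beta)_l$ is $b/2$ times a weighted average of terms $D\{(Y_i,Y_l),(Y_j,Y_{j'})\}$. It follows that $H\beta$ is uniformly within $\kappa b/4$ of a constant. Likewise, $H\alpha$ is within $\kappa a/4$ of a constant.

These constants can be subtracted because $\langle X\alpha\rangle=\langle X\beta\rangle=0$. The Bessel and Cauchy–Schwarz inequalities give

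$$
\|c(t)-c(s)\|^2\le\frac{\Lambda\kappa^2}4\big\langle(|\alpha|b+|\beta|a)^2\big\rangle
\le\frac{\Lambda\kappa^2}4\big\langle|\alpha|b^2+|\beta|a^2\big\rangle
=\frac{\Lambda\kappa^2}4\,ab(a+b)\le\frac{\Lambda\kappa^2}{16}.
$$

Taking a convex hull does not change the diameter.

Part (b) rests on the following inequality.

**Lemma S3.** *Let $\Gamma$ be continuous and piecewise linear on $[0,1]$, with $\Gamma(0)=\Gamma(1)$ and $|\Gamma'|\le1$. If $\gamma$ is the midpoint of its range, then*

$$
\int_0^1(1-\Gamma'^2)(\Gamma-\gamma)^2\le\frac1{96}.
$$

*Proof.* Let the range of $\Gamma-\gamma$ be $[-\rho,\rho]$. Define

$$
\phi(x)=\begin{cases}\rho^2,&|x|\le\rho/\sqrt2,\\ 2|x|(\rho^2-x^2)^{1/2},&\rho/\sqrt2<|x|\le\rho.\end{cases}
$$

For $|m|\le1$ and $|x|\le\rho$,

$$
(1-m^2)x^2+|m|\phi(x)\le\rho^2.
$$

In the first case this follows from $(1-m^2)/2\le1-|m|$. In the second it follows from $2|mx|(\rho^2-x^2)^{1/2}\le m^2x^2+\rho^2-x^2$.

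A closed path crosses almost every level in its range at least twice, so

$$
\int_0^1|\Gamma'|\,\phi(\Gamma-\gamma)\ge2\int_{-\rho}^{\rho}\phi=\frac{8\sqrt2}3\rho^3.
$$

The integral in the lemma is therefore at most $\rho^2-(8\sqrt2/3)\rho^3$. This has maximum $1/96$, attained at $\rho^2=1/32$. ∎

*Part (b).* By convexity it suffices to treat a point $c(s)$. Let $p_l$ be the fraction of units in slice $l$ and $m_l$ the mean of $s$ there, ignoring empty slices. Split

$$
n^{-1}\sum_ju(Y_i,Y_j)(1-s_is_j)=z_i^{\rm in}+z_i^{\rm out}
$$

according to whether $j$ lies in the slice of $i$.

If slice $l$ contains a single outcome level, then $z^{\rm in}$ vanishes on it. Otherwise its extreme midranks differ by at least $p_l/2$, so $p_l\le2/k$. In that case $|z_i^{\rm in}|\le p_l(1-s_im_l)/2$, and the mean of $(1-s_im_l)^2$ over the slice is at most $1-m_l^2$. Thus

$$
\|\langle Xz^{\rm in}\rangle\|\le\Lambda^{1/2}/k.
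$$

Let $\Gamma$ start at zero and have slopes $m_1,m_2,\dots$ on consecutive intervals of lengths $p_1,p_2,\dots$. It returns to zero because $\langle s\rangle=0$. Its value at the midpoint of interval $l$ is

$$
\Gamma_l=\tfrac12\Big(\sum_{j<l}p_jm_j-\sum_{j>l}p_jm_j\Big).
$$

On slice $l$, $z_i^{\rm out}$ equals $-s_i\Gamma_l$ plus a constant depending on $l$. Since $\langle Xs\rangle=0$, the vector $\langle Xz^{\rm out}\rangle$ differs from an element of $L_k$ by $-\langle Xe\rangle$, where $e_i=(s_i-m_l)(\Gamma_l-\gamma)$ on slice $l$. By Jensen's inequality on each interval and Lemma S3,

$$
\langle e^2\rangle\le\sum_lp_l(1-m_l^2)(\Gamma_l-\gamma)^2\le\int_0^1(1-\Gamma'^2)(\Gamma-\gamma)^2\le\frac1{96}.
$$

Bessel's inequality and the triangle inequality finish the proof. ∎

### S4 Populations that a blind analyst cannot distinguish

Divide the units into $K=d+1$ strata. Their sizes are $n_l$, and their proportions $p_l=n_l/N$ converge to limits of at least $1/(d+2)$. Let $X$ consist of standardized stratum indicators. Then $\|X_i\|^2=1/p_l-1$ in stratum $l$, so Condition 3 holds for large $N$. Through $c\mapsto X^\top c$, we identify $\mathbb R^d$ isometrically with the mean-zero functions of the stratum, under the squared norm $\sum_lp_lf_l^2$.

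Give stratum $l$ a pair $q_l=(y_l^+,y_l^-)$ of distinct outcomes, and now write $D_{lj}=D(q_l,q_j)$. For $\sigma\in\{-1,1\}^K$, let every unit in stratum $l$ have $Y(1)=y_l^{\sigma_l}$ and $Y(0)=y_l^{-\sigma_l}$. In this population, $g$ is a mean-zero function of the stratum, so it coincides with the optimal coefficient $c_\sigma$. By (3),

$$
c_\sigma(l)=h_l-\frac{\sigma_l}4\sum_jp_jD_{lj}\sigma_j,\tag{6}
$$

where $h_l$ does not depend on $\sigma$.

Now perturb the population, independently of the assignment. Fix $\varepsilon\in(0,1)$ and draw $\vartheta_1,\dots,\vartheta_K$ independently and uniformly from $(0,\varepsilon)$. Make each unit of stratum $l$ *inert* independently with probability $\vartheta_l$, meaning that both its potential outcomes become $y_l^+$. Let $\overline M_\sigma$ denote the risk averaged over this random population.

For a blind coefficient, put $\ell_\sigma=\min(\|\widehat c-c_\sigma\|,3)$. For a blind subspace, put $\ell_\sigma=\operatorname{dist}(c_\sigma,L)$. In either case, let $\widehat\theta$ be the resulting estimator.

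**Lemma S4.** *There are a law $Q_N$ for the blind data, free of $\sigma$, and a constant $C$ depending only on $d$, such that for every $\sigma$:*

*(a) $\overline M_\sigma\{\widehat\lambda(c_\sigma)\}$ and $\overline M_\sigma\{\widehat\lambda(c^*)\}$ are at most $4\varepsilon+o(1)$;*

*(b) $\overline M_\sigma(\widehat\theta)\ge4\,\mathbb E_{Q_N}\ell_\sigma^2-C\varepsilon^{1/2}-o(1)$.*

*Proof.* (a) Let $\nu$ be the fraction of inert units, so that $\mathbb E\nu=\varepsilon/2$. By (1), the perturbation changes $g_i$ by at most $1$ for an inert unit and by at most $\nu$ otherwise. Thus

$$
\|c^*-c_\sigma\|^2+\langle(g-X^\top c^*)^2\rangle=\langle(g-X^\top c_\sigma)^2\rangle\le2\nu.\tag{7}
$$

Now apply Lemma S1.

(b) We first show that the blind data are asymptotically independent of $\Delta$. Condition on the assignment. Let $a_l$ count the units of stratum $l$ assigned to the arm in which responsive units show $y_l^+$, and let $b_l=n_l-a_l$. The number of units showing $y_l^+$ in that stratum is $T_l=a_l+Z_l$. The $Z_l$ are conditionally independent, with

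$$
\mathbb P(Z_l=t\mid A)=\frac1\varepsilon\int_0^\varepsilon\binom{b_l}{t}x^t(1-x)^{b_l-t}\,dx
=\frac{\mathbb P\{\operatorname{Bin}(b_l+1,\varepsilon)>t\}}{\varepsilon(b_l+1)}.
$$

With probability tending to one, $|a_l-n_l/2|\le N^{2/3}$ for all $l$. On this event, the last display equals $\{1+o(1)\}\,2/(\varepsilon n_l)$, uniformly over $0\le t\le\varepsilon b_l-N^{2/3}$. The conditional law of $T_l$ is therefore within $o(1)$, in total variation, of the uniform law on the integers in $[n_l/2,(1+\varepsilon)n_l/2]$.

Given all the $T_l$ and the treated counts of the strata, the sets of units showing $y_l^+$ are independent uniform subsets of their strata, by exchangeability. Define $Q_N$ by drawing independent uniform counts on the above intervals and then uniform subsets of those sizes. Since $\Delta$ is a function of the treated counts, the joint law of $\Delta$ and the blind data is within $o(1)$ of $\operatorname{law}(\Delta)\otimes Q_N$ in total variation.

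Let $V$ be any vector-valued function of the blind data and the seed. Shrinking $V$ to norm at most $3$ only decreases $N(\Delta^\top V)^2$. After shrinking, this variable has a bounded second moment under both joint laws. Since $N\,\mathbb E\Delta\Delta^\top\to4I_d$, we obtain

$$
N\,\mathbb E(\Delta^\top V)^2\ge4\,\mathbb E_{Q_N}\min(\|V\|,3)^2-o(1).\tag{8}
$$

For a blind coefficient, take $V=c_\sigma-\widehat c$, so that $\widehat\theta=\widehat\lambda(c_\sigma)+\Delta^\top V$. For a blind subspace, take $V=c_\sigma-P_Lc_\sigma$. Lemma S2(a) then gives

$$
\widehat\theta=\widehat\lambda(c_\sigma)+\Delta^\top V-\Delta^\top P_L(c^*-c_\sigma)+o_{L^2}(N^{-1/2}).
$$

By (7) and the independence of $\Delta$ and $\nu$, the third term has second moment at most $\{4d\varepsilon+o(1)\}/N$. In both cases, (b) follows from (a), (8), the triangle inequality in $L^2$ and $\ell_\sigma\le3$. ∎

As in the usual Bayesian argument, place any prior on $\sigma$, bound the supremum over populations by the average, and let $N\to\infty$ and then $\varepsilon\to0$. This yields

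$$
R_d\ge4\,\mathbb E_\sigma\|c_\sigma-\mathbb E_\sigma c_\sigma\|^2,\qquad
R^{\rm sel}_{d,k}\ge4\inf_{\dim L\le k}\mathbb E_\sigma\operatorname{dist}(c_\sigma,L)^2.\tag{9}
$$

The right sides are continuous in the proportions and are evaluated at their limits. The truncation in $\ell_\sigma$ is harmless because $\|c_\sigma\|\le1/2$. It is inactive if $\|\widehat c\|\le2$, and otherwise $\ell_\sigma\ge3/2$ for every $\sigma$.

### S5 Proof of Theorem 1

*Upper bounds.* Proposition 1 gives $R_d\le\kappa^2/12$. For $d=1$, let $\widehat c$ be the midpoint of the interval $\mathcal C$ computed on $I$. Proposition 2(a) and Lemma S2(b) give $|\widehat c-c^*|\le\kappa/8+o_P(1)$. Lemma S1 then gives $R_1\le\kappa^2/16$.

*Lower bound for every rule.* If $\kappa=0$, a population with constant outcomes shows that all three prices are nonnegative. Otherwise choose pairs $q,q'$ with $D(q,q')=\delta>0$ arbitrarily close to $\kappa$.

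Split the strata into groups of $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$ strata. Each group has limiting proportion $1/2$, shared equally among its strata. Give the pair $q$ to the first group and $q'$ to the second. Let $\sigma$ be identically $1$, and let $\sigma'$ be $1$ on the first group and $-1$ on the second. By (6), $c_\sigma-c_{\sigma'}$ equals $\mp\delta/4$ on the two groups, so

$$
\|c_\sigma-c_{\sigma'}\|=\delta/4.\tag{10}
$$

The uniform prior on $\{\sigma,\sigma'\}$ in (9) gives $R_d\ge4(\delta/8)^2=\delta^2/16$.

*Lower bound for rank rules.* Label $2K$ levels $1,\dots,2K$ in increasing order. Take $p_l\to1/K$ and $q_l=(K+l,l)$. Then

$$
D_{lj}=\operatorname{sgn}(l-j).\tag{11}
$$

Let $J$ be uniform on $\{0,\dots,K-1\}$, and set $\sigma_l=-1$ for $l\le J$ and $\sigma_l=1$ otherwise. The matrix $(\sigma_lD_{lj}\sigma_j)$ is the sign matrix of the rotated order

$$
J+1\prec\dots\prec K\prec1\prec\dots\prec J.
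$$

Each stratum has a uniformly distributed position in this order. Its row sum is therefore uniform on $\{1-K,3-K,\dots,K-1\}$, with variance $(K^2-1)/3$. By (6) and (9),

$$
R_d\ge\frac4{16K^2}\cdot\frac{K^2-1}3=\frac{1-K^{-2}}{12}.\qquad∎
$$

### S6 Proof of Theorem 2

*Upper bound.* Let $\widehat c$ be the point nearest the origin in $\mathcal C$, computed on $I$. Every $c\in\mathcal C$ satisfies $\widehat c^\top(c-\widehat c)\ge0$, and hence $\|c-\widehat c\|\le\|c\|$. Lemma S2(b) and Proposition 2(a) give

$$
\|\widehat c-c^*\|\le\min(\|c^*\|,\kappa/4)+o_P(1).
$$

By Lemma S1, the unadjusted estimator has excess risk $4\|c^*\|^2+o(1)$. The same lemma now shows that $\widehat c$ has the efficiency guarantee and that its excess risk is at most $\kappa^2/4+o(1)$.

*Lower bounds.* Clearly $R_d^{\rm safe}\ge R_d$. For a rank rule, use the two-group construction of §S5 with $q=(4,2)$ and $q'=(3,1)$, as in Table 1. Here $\delta=1$. Under $\sigma$, every treated outcome beats every control outcome, so $c_\sigma=0$.

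If $\widehat c$ has the efficiency guarantee, Lemma S4(a) gives

$$
\overline M_\sigma\{\widehat\lambda(\widehat c)\}\le\overline M_\sigma(\widehat\lambda)+o(1)\le4\varepsilon+o(1).
$$

Lemma S4(b) then gives $\mathbb E_{Q_N}\ell_\sigma^2=O(\varepsilon^{1/2})+o(1)$. By (10), $\ell_{\sigma'}\ge1/4-\ell_\sigma-o(1)$. Applying Lemma S4 to $\sigma'$ shows that the worst-case excess risk is at least $1/4-O(\varepsilon^{1/4})$. Let $\varepsilon\to0$. ∎

### S7 Proof of Theorem 3

*Upper bounds.* If $L$ is computed on $I$, Lemma S2(a) and Lemma S1 with $c'=P_Lc^*$ show that the excess risk is

$$
4\,\mathbb E\operatorname{dist}(c^*,L)^2+o(1).
$$

For $L$ spanned by $\widehat c_{\rm pool}$, (4) and (5) bound this by $\kappa^2/12+o(1)$. For a rank rule and $L=L_k$, Proposition 2(b) and Lemma S2(b) bound it by $(24^{-1/2}+2/k)^2+o(1)$.

*Lower bounds.* Take $p_l\to1/K$, and let the $\sigma_l$ be independent with means $m_l$. Put

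$$
r_l=K^{-1}\sum_jD_{lj}m_j,\qquad \widetilde c_\sigma(l)=h_l-\sigma_lr_l/4.
$$

We work in the space of all functions of the stratum, with squared norm $K^{-1}\sum_lf_l^2$. By (6) and independence,

$$
\mathbb E_\sigma\|c_\sigma-\widetilde c_\sigma\|^2\le\frac{\kappa^2}{16K}.
$$

The coordinates of $\widetilde c_\sigma$ are independent. Its covariance operator thus has eigenvalues $(1-m_l^2)r_l^2/(16K)$, each at most $\kappa^2/(16K)$. A subspace $L$ of dimension at most $k$ captures no more than the $k$ largest eigenvalues, so

$$
\mathbb E_\sigma\operatorname{dist}(\widetilde c_\sigma,L)^2\ge\frac1{16K}\Big\{\sum_l(1-m_l^2)r_l^2-k\kappa^2\Big\}.
$$

By (9) and the triangle inequality, as $d\to\infty$ with $k/d\to0$,

$$
R^{\rm sel}_{d,k}\ge\frac1{4K}\sum_l(1-m_l^2)r_l^2-o(1).\tag{12}
$$

For a general rule with $\kappa>0$, choose $q,q'$ as in §S5. Give $\lceil2K/3\rceil$ strata the pair $q'$ and $m_l=1$. Give the others the pair $q$ and $m_l=0$. On the latter strata $r_l\to2\delta/3$, so the right side of (12) tends to $\delta^2/27$. Let $\delta\to\kappa$.

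For a rank rule with infinitely many levels, use the pairs in (11). With $\tau=\min(t,1-t)$, define

$$
m(t)=\begin{cases}2\tau\,(1/2-4\tau^2)^{-1/2},&\tau\le1/4,\\ 1,&\tau>1/4,\end{cases}
$$

and set $m_l=m(l/K)$. The function $m$ is continuous, takes values in $[0,1]$, and has integral $2^{-1/2}$. The values $r_l$ are uniformly approximated by $r(l/K)$, where $r(t)=\int_0^tm-\int_t^1m$.

For $\tau\le1/4$, direct integration gives $r(t)^2=1/2-4\tau^2$, and hence $(1-m^2)r^2=1/2-8\tau^2$. Elsewhere $1-m^2=0$. The right side of (12) therefore tends to

$$
\frac14\cdot2\int_0^{1/4}\Big(\frac12-8\tau^2\Big)\,d\tau=\frac1{24}.\qquad∎
$$

## References

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Statistics in Medicine* 29, 3245–3257.

Chen, X. and Li, F. (2026). Design-based theory for covariate adjustment in generalized pairwise comparisons. arXiv:2602.18383.

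Freedman, D. A. (2008). On regression adjustments to experimental data. *Advances in Applied Mathematics* 40, 180–193.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

ICH (1998). *Statistical Principles for Clinical Trials (E9).* International Conference on Harmonisation.

Jiang, X., Lim, L.-H., Yao, Y. and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. *Mathematical Programming* 127, 203–244.

Kendall, M. G. and Babington Smith, B. (1940). On the method of paired comparisons. *Biometrika* 31, 324–345.

Koch, G. G., Tangen, C. M., Jung, J.-W. and Amara, I. A. (1998). Issues for covariance analysis of dichotomous and ordered categorical data from randomized clinical trials and non-parametric strategies for addressing them. *Statistics in Medicine* 17, 1863–1892.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86, 316–327.

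Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics* 7, 295–318.

Lou, Z., Shao, J., Ye, T., Wang, T., Yi, Y. and Du, Y. (2026). Covariate adjustment for Wilcoxon two sample statistic and test. arXiv:2602.16040.

Meinshausen, N. and Bühlmann, P. (2015). Maximin effects in inhomogeneous large-scale data. *Annals of Statistics* 43, 1801–1830.

Pocock, S. J., Ariti, C. A., Collier, T. J. and Wang, D. (2012). The win ratio: A new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *European Heart Journal* 33, 176–182.

Quade, D. (1967). Rank analysis of covariance. *Journal of the American Statistical Association* 62, 1187–1200.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. *Statistical Science* 17, 286–327.

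Wang, S., Zhang, W., Yang, L. and Li, K. (2026). Adaptive sampling of costly outcomes in randomized clinical trials. arXiv:2609.36387.

Zhang, B., Thomas, L. E., Wu, Y., Du, Y. and Wang, T. (2026). Covariate adjustment for time-restricted marginal win statistics in randomized trials: Assumption-lean inference and guaranteed efficiency gain. arXiv:2611.04302.
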